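# Two Sample Testing without Moments: When Is the Studentized Energy Distance Asymptotically Normal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The studentized maximum mean discrepancy of Gao and Shao is asymptotically normal as the dimension diverges, whereas in fixed dimension the classical limit is a weighted sum of chi-square variables. Both results assume moments, although the statistic needs none. We study its null distribution without moment assumptions, for a class of kernels that includes the energy distance. For a fixed distribution, the studentized energy distance is asymptotically standard normal if and only if the smaller of the norms of two independent observations has infinite variance and lies in the domain of attraction of the normal law. In particular, it is asymptotically normal for Cauchy data on the line. The same criterion holds when the dimension grows arbitrarily, provided the norm has a fixed nondegenerate law. For regularly varying tails of index below one, the limit is a self-normalized functional of a Poisson process. For Cauchy-type tails and total sample size $N$, we derive an Edgeworth expansion, which gives the exact rate $(\log N)^{-1/2}$ in every dimension, and we obtain the local power function.

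## 1 Introduction

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent samples from distributions $F_X$ and $F_Y$ on $\mathbb R^p$, and let $N=n+m$. Two popular tools for testing $H_0:F_X=F_Y$ are the energy distance (ED, hereafter) [Székely and Rizzo (2004)] and its kernel generalization, the maximum mean discrepancy (MMD, hereafter) [Gretton et al. (2012), Sejdinovic et al. (2013)].

Gao and Shao (2023) studentized the sample MMD by a pooled variance estimate and proved that the resulting statistic $T$ is asymptotically standard normal when $N$ and $p$ both diverge. Related results appear in Zhu and Shao (2021), Yan and Zhang (2023) and Huang et al. (2023), all under moment conditions. For fixed $p$, the usual limit is a weighted sum of chi-square variables, and normal limits are obtained by shrinking a bandwidth [Hall (1984)] or splitting the sample [Shekhar et al. (2022)].

The pooled studentizer has a feature that this theory does not use. It is the exact permutation variance of the numerator, so $T$ has mean zero and variance at most one under every null distribution. It therefore makes sense to ask, among all distributions, which ones make $T$ asymptotically normal, and whether high dimension is needed at all.

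Our main contribution is a complete answer for a fixed distribution. If $Z,Z'$ are independent observations, then for ED the limit is $\mathcal N(0,1)$ exactly when
$$r\mapsto \mathbb E\big[\min(|Z|,|Z'|,r)^2\big]\quad\text{is slowly varying and unbounded.}$$
The criterion involves neither the dimension nor the directions of the observations, and it remains valid when these change with $N$. We also identify the limit for heavier, regularly varying tails. For Cauchy-type tails we find the exact rate of convergence and the local power.

The closest result in form is that of Giné, Götze and Mason (1997): Student's statistic is asymptotically standard normal exactly for centered laws in the domain of attraction of the normal law. We borrow their idea of reading necessity from the moments of a self-normalized statistic. The answer here is different, since light tails rule normality out. Our Poisson limit is a quadratic counterpart of those of Logan et al. (1973) and LePage et al. (1981); see also Dabrowski et al. (2002).

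The closest work in substance is univariate. For $p=1$, ED is a weighted Cramér–von Mises distance, and Cauchy data produce a weight of order $\{u(1-u)\}^{-2}$ on the quantile scale. Normal limits with logarithmic normalization are known for such one-sample functionals [Csörgő and Horváth (1988)]. This anticipates the sufficiency part of our theorem for univariate Cauchy data, but gives neither the converse nor the multivariate and studentized statements. Weak moment conditions for distance covariance are studied by Janson (2021), and the power loss of ED under contamination by Kim et al. (2020).

Section 2 introduces the statistic and the kernels. Section 3 presents the results, and Section 4 concludes. All proofs are in the appendices.

Throughout, $c$ and $C$ are positive constants that may change between occurrences. An *array* is a symmetric $N\times N$ matrix with zero diagonal. For arrays we write $\langle A,B\rangle=\sum_{s<t}A_{st}B_{st}$ and $\|A\|^2=\langle A,A\rangle$, so that $\|A\|_{\rm op}\le\sqrt2\|A\|$. The standard normal distribution function and density are $\Phi$ and $\varphi$.

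## 2 The Studentized Statistic and Its Properties

### 2.1 The Definition of the Statistic

For a symmetric kernel $k$, the sample MMD is
$$\mathcal E_{n,m}=\frac{2}{nm}\sum_{i,j}k(X_i,Y_j)-\binom n2^{-1}\sum_{i<j}k(X_i,X_j)-\binom m2^{-1}\sum_{i<j}k(Y_i,Y_j).$$
Let $\mathbf k$ be the array of kernel values on the pooled sample. Let $\Pi$ be the orthogonal projection onto arrays with zero row sums, also called $\mathcal U$-centering. The statistic of Gao and Shao (2023) can be written as
$$T=\frac{\mathcal E_{n,m}}{\sqrt{c_{n,m}\mathcal V^*}},\qquad \mathcal V^*=\frac{2\|\Pi\mathbf k\|^2}{N(N-3)},\qquad c_{n,m}=\frac2{n(n-1)}+\frac4{nm}+\frac2{m(m-1)},$$
with the convention $0/0=0$.

**Assumption 1.** We have $k(x,y)=f(|x-y|)$, where $f$ is finite and concave on $[0,\infty)$, and $f(r)=\int(1-e^{-ur^2})\Lambda(du)$ for a nonzero measure $\Lambda$ on $(0,\infty)$.

This covers ED, for which $f(r)=r$. It also covers $r^\gamma$ with $0<\gamma<1$, $\log(1+r)$, and the Laplacian kernel $1-e^{-r}$.

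### 2.2 Geometric Properties of the Kernel

Adding a term $g(x)+g(y)$ to the kernel changes neither $\mathcal E_{n,m}$ nor $\mathcal V^*$. We may therefore replace $k$ by $-K$, where
$$K(x,y)=f(|x|)+f(|y|)-f(|x-y|)$$
is positive semidefinite [Sejdinovic et al. (2013)]. Call $x$ and $y$ *linked* if $x^\top y\ge-|x||y|/2$.

**Proposition 1.** *Under Assumption 1, the following hold in every dimension.*

1. *$0\le K(x,y)\le2\min\{f(|x|),f(|y|)\}$.*
2. *If $x,y$ are linked, then $K(x,y)\ge\frac14\min\{f(|x|),f(|y|)\}$.*
3. *Among any $j\ge3$ points, at least $1/3$ of the pairs are linked. Among any $j\ge6$ points, at least $1/20$ of the triples are pairwise linked.*

Thus the size of the kernel is governed by the smaller of two norms. Accordingly, for an observation $Z$ we define
$$R=f(|Z|),\qquad H(r)=\mathbb P(R>r),\qquad L(r)=\int_0^r uH(u)^2\,du=\tfrac12\mathbb E\big[\min(R,R',r)^2\big],$$
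where $R'$ is an independent copy of $R$.

## 3 Asymptotic Theory

### 3.1 Asymptotic Distributions

**Assumption 2.** $N$ runs through all large integers, and $n/N\to\rho\in(0,1)$. Under the null, the observations are iid copies of $Z\in\mathbb R^p$. Both $p$ and the law of $Z$ may depend on $N$, but the law of $|Z|$ is fixed and is not a point mass.

Every fixed distribution other than a point mass satisfies this assumption after a translation, and translations do not affect $T$.

**Theorem 2.** *Under Assumptions 1 and 2 and the null, $T\to^d\mathcal N(0,1)$ if and only if $L$ is unbounded and slowly varying at infinity.*

Equivalently, $\min(R,R')$ has infinite variance and belongs to the domain of attraction of the normal law. No regular variation of $H$ is required.

Informally, the observations with $R$ of order $2^j$ contribute a quadratic form of size $2^jH(2^j)$, and distant scales are almost independent. Normality occurs when no scale dominates. Scales thus play the part that coordinates play in Gao and Shao (2023). There is no conflict with their theorem, since under their weak dependence conditions the norm concentrates, which Assumption 2 excludes.

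If the law of $Z$ is fixed and $L$ is bounded, then $\mathbb EK(Z,Z')^2<\infty$, and the classical weighted chi-square limit applies through $K$. The next theorem treats the other side of the boundary. Let $\varepsilon_1,\varepsilon_2,\dots$ be iid Bernoulli$(\rho)$ variables, standardized to have mean zero and variance one.

**Theorem 3.** *Let $f(r)=r$, and let Assumption 2 hold with a fixed law of $Z$. Suppose that $H$ is regularly varying with index $-\beta$, where $0<\beta<1$, and that the law of $Z/|Z|$ given $|Z|>r$ converges weakly to $\sigma$ as $r\to\infty$. Then, under the null,*
$$T\to^d\frac{\sum_{s<t}K(\xi_s,\xi_t)\varepsilon_s\varepsilon_t}{\{\sum_{s<t}K(\xi_s,\xi_t)^2\}^{1/2}},\qquad \xi_j=\Gamma_j^{-1/\beta}\Theta_j .$$
*Here the $\Gamma_j$ are the arrival times of a unit Poisson process, the $\Theta_j$ are iid with law $\sigma$, and the sequences $(\Gamma_j),(\Theta_j),(\varepsilon_j)$ are independent.*

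By Theorem 2 this limit is never standard normal. For positive univariate data it tends to $\varepsilon_1\varepsilon_2$ as $\beta\to0$. The asymptotic size of the nominal 5% test then tends to $0$ if $\rho=1/2$, and to $1/9$ if $\rho=1/3$.

### 3.2 Rate of Convergence

**Assumption 3.** We have $f(r)=r$, and the law $F$ of $Z$ is fixed. For some $c_0>0$ and some probability measure $\sigma$ on the unit sphere, $r\,\mathbb P(|Z|>r,\ Z/|Z|\in\cdot\,)\to c_0\sigma$ weakly as $r\to\infty$.

Let $\Theta_1,\Theta_2,\Theta_3$ be iid with law $\sigma$, put $\kappa_{ij}(u)=K(e^{u/2}\Theta_i,e^{-u/2}\Theta_j)$, and define
$$\tau_2=\mathbb E\int_{\mathbb R}\kappa_{12}(u)^2du,\qquad \tau_3=\mathbb E\iint_{\mathbb R^2}\kappa_{12}(u)\kappa_{23}(v)\kappa_{31}(-u-v)\,du\,dv,$$
$$v_N=c_0^2\tau_2\log N,\qquad d_N=\frac{\tau_2^3}{\tau_3^2}\log N .$$

**Theorem 4.** *Under Assumptions 2 and 3 and the null, $\mathcal V^*/v_N\to^p1$. Moreover, uniformly in $x$,*
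$$\mathbb P(T\le x)=\Phi(x)+\frac{\sqrt2}{3\sqrt{d_N}}(1-x^2)\varphi(x)+o\big((\log N)^{-1/2}\big).$$
*In particular, $\sup_x|\mathbb P(T\le x)-\Phi(x)|\sim 1/(3\sqrt{\pi d_N})$.*

This is the expansion of a standardized chi-square variable with $d_N$ degrees of freedom, so $d_N$ acts as an effective dimension. Proposition 1 gives $1/24\le\tau_2\le8$ and $3/640\le\tau_3\le48$. Hence $d_N/\log N$ lies between two absolute constants, and raising $p$ improves the leading error term by at most a bounded factor.

### 3.3 Power Analysis

For distributions $F$ and $G$, put $\mathcal E(F,G)=\iint K\,d(F-G)\,d(F-G)$. This is the usual ED when first moments exist, and it remains finite for Cauchy-type tails.

**Theorem 5.** *Let $F_X=F$ satisfy Assumption 3, and let $n/N\to\rho\in(0,1)$. Let $dF_Y=(1+h_N)\,dF$ with $\|h_N\|_\infty\to0$, and suppose that*
$$\frac{nm}{N}\,\frac{\mathcal E(F_X,F_Y)}{\sqrt{2v_N}}\to\Delta\in[0,\infty].$$
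*Then $T\to^d\mathcal N(\Delta,1)$ if $\Delta<\infty$, and $T\to^p\infty$ if $\Delta=\infty$. Furthermore, $\mathcal E(F_X,F_Y)\le C\int h_N^2\,dF$.*

Normality therefore comes at a price. The test has trivial power whenever $N\int h_N^2\,dF=o(\sqrt{\log N})$, which includes the usual $N^{-1/2}$ alternatives.

### 3.4 Illustrative Examples with the Energy Distance

The following table applies the results to several fixed distributions.

| Distribution | Null limit of $T$ |
|---|---|
| $p$-variate $t$ with $\beta>1$ degrees of freedom | weighted chi-square |
| $p$-variate Cauchy | $\mathcal N(0,1)$ |
| $p$-variate $t$ with $\beta<1$ | Poisson functional of Theorem 3 |
| $H(r)\sim r^{-1}(\log r)^{-\gamma}$, $\gamma\le1/2$ | $\mathcal N(0,1)$ |
| $H(r)\sim r^{-1}(\log r)^{-\gamma}$, $\gamma>1/2$ | weighted chi-square |
| St. Petersburg law, $\mathbb P(Z=2^j)=2^{-j}$, $j\ge1$ | $\mathcal N(0,1)$ |

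For the standard Cauchy law on the line, $c_0=2/\pi$ and $\kappa_{12}(u)=2e^{-|u|/2}\mathbb I\{\Theta_1=\Theta_2\}$. Thus $\tau_2=4$, $\tau_3=12$, and
$$v_N=\frac{16}{\pi^2}\log N,\qquad d_N=\frac49\log N .$$
Under a location shift $\theta\to0$, the density ratio is uniformly $1+O(\theta)$, and $\mathcal E=2\int(F_X-F_Y)^2dx\sim\theta^2/\pi$. The level $\alpha$ test therefore has power
$$\Phi\Big(-\Phi^{-1}(1-\alpha)+\frac{nm\,\theta^2}{N\sqrt{32\log N}}\Big)+o(1),$$
and its detection boundary is $\theta\asymp N^{-1/2}(\log N)^{1/4}$.

## 4 Discussion

When the norm of an observation has a fixed nondegenerate law, the normality of the studentized ED is decided by the tail of that law alone. The rate in Theorem 4 is slow, so for heavy-tailed data we would still recommend permutation calibration.

Two questions remain open. We have no converse to Theorem 3, which would be the analogue of the result of Chistyakov and Götze (2004) for Student's statistic. We also do not cover the kernels $|x-y|^\gamma$ with $1<\gamma<2$, for which $K$ changes sign and our necessity argument does not apply.

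# Supplementary Material

Appendix A proves the main results, using the lemmas in Appendix B. Both use the following notation.

Under the null, generate each observation by drawing a uniform variable $U$, setting $R=q(U)$ with $q(u)=\inf\{r\ge0:H(r)\le u\}$, and then drawing $Z$ given $R$. Thus $R>r$ if and only if $U<H(r)$. Number the pooled observations so that $U_1<\dots<U_N$, and hence $R_1\ge\dots\ge R_N$. Given this ordered sample, the indices of the $X$'s form a uniform $n$-subset.

Let $\mathbf K$ be the array with entries $K_{st}=K(Z_s,Z_t)$ for $s\ne t$, and put
$$V=\|\mathbf K\|,\qquad A=\frac{\Pi\mathbf K}{\|\Pi\mathbf K\|},\qquad J(r)=\#\{s:R_s>r\},\qquad W^2=\int_0^{R_3}rJ(r)^2dr .$$
For an array $B$, let $Q(B)=\sum_{s<t}B_{st}\varepsilon_s\varepsilon_t$, where the $\varepsilon_s$ are independent of the ordered sample. For deterministic $B$ with $\|B\|=1$, we have $\mathbb EQ(B)^2=1$, and $\mathbb EQ(B)^6\le C$ by hypercontractivity. Direct expansion gives
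$$\mathbb EQ(B)^3=\operatorname{tr}B^3+(\mathbb E\varepsilon_1^3)^2\sum_{s<t}B_{st}^3,\tag{1}$$
and, when $\rho=1/2$,
$$\mathbb EQ(B)^4=3-2\sum_{s<t}B_{st}^4+24\sum_{\text{4-cycles }\mathcal C}\ \prod_{e\in\mathcal C}B_e .\tag{2}$$

## Appendix A. Proofs of Main Results

### A.1 Proof of Proposition 1

Since $f$ is increasing and concave with $f(0)=0$, the kernel $k$ satisfies the triangle inequality. This gives part 1.

Let $x,y$ be linked, with $r=|x|\ge|y|=s$. Then $|x-y|^2\le r^2+rs+s^2\le(r+3s/4)^2$. By concavity, $f(r+3s/4)-f(r)\le3f(s)/4$, which gives part 2.

The origin is linked to every point. Three unit vectors cannot have all inner products below $-1/2$, since their sum would have negative squared norm. Hence any three points contain a linked pair. By Ramsey's theorem, any six points contain a pairwise linked triple. Averaging over subsets of size three and six gives part 3. ∎

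### A.2 Proof of Theorem 2

We have $rL'(r)=r^2H(r)^2$ almost everywhere, and
$$\tfrac38r^2H(r)^2\le L(r)-L(r/2).\tag{3}$$
Hence $L$ is slowly varying if and only if $r^2H(r)^2/L(r)\to0$.

**Sufficiency.** Let $L$ be slowly varying and unbounded. Then $\sup_{u\le r}uH(u)=o(\sqrt{L(r)})$ and $R_1\to^p\infty$. On the event $\Omega_M$ of Lemma 10,
$$S:=\max_j jR_j=\sup_{r<R_1}rJ(r)\le MN\sup_{r<R_1}rH(r)=o_p\big(N\sqrt{L(R_1)}\big).$$
On the same event, $H(r)\le3M/N$ for $r\ge R_3$. Since $R_1\le S$,
$$L(R_1)-L(R_3)\le 9M^2S^2/N^2=o_p(L(R_1)).$$
As $M$ is arbitrary, $S=o_p(N\sqrt{L(R_3)})$. Lemmas 9 and 10 now give $\|\mathbf K\|_{\rm op}/V\le CS/W\to^p0$. Applying Lemma 8 conditionally on the sample yields $Q(\mathbf K/V)\to^d\mathcal N(0,1)$, and Lemma 11 transfers this limit to $T$.

**Necessity when $L$ is unbounded.** Suppose that $T\to^d\mathcal N(0,1)$, and put $a=\mathbf K/V$. By Lemma 11 and uniform integrability, $\mathbb EQ(a)^3\to0$ and $\mathbb EQ(a)^4\to3$.

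*Step 1: observations of rank at least six are negligible.* The entries of $a$ are nonnegative, so both terms in (1) tend to zero in probability. Lemma 9(iii) gives $\max_{j\ge6}jR_j/V\to^p0$.

*Step 2: so are those of rank four and five.* Put $\hat V=K_{12}+N\sqrt{L(R_3)}$. By Lemmas 9(i) and 10, both $V/\hat V$ and $\hat V/V$ are $O_p(1)$.

Fix $\delta>0$ and condition on $(U_j,Z_j)_{j\le3}$, which determine $\hat V$. The remaining uniform variables, taken in random order, are iid on $(U_3,1)$. Hence $D=\#\{j\ge4:R_j>\delta\hat V\}$ is conditionally binomial with $N-3$ trials. By Step 1, $\mathbb P(D\ge3)\to0$. A binomial variable with many trials and mean bounded away from zero is at least 3 with probability bounded away from zero. So the conditional mean of $D$ tends to zero in probability, and $\mathbb P(D\ge1)\to0$.

Thus $\max_{j\ge4}jR_j/V\to^p0$. Let $a'$ be $a$ with its leading $3\times3$ block set to zero. Lemma 9(ii) gives $\|a'\|_{\rm op}\to^p0$.

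*Step 3: every entry of $a$ is negligible.* If $\rho\ne1/2$, then $\mathbb E\varepsilon_1^3\ne0$, and Step 1 already gives $\sum a_{st}^3\to^p0$.

If $\rho=1/2$, note that every 4-cycle has an edge outside the leading block. By nonnegativity, the cycle sum in (2) is at most $\operatorname{tr}(a'a^3)\le C\|a'\|_{\rm op}$, whose expectation tends to zero. Hence (2) gives $\mathbb E\sum a_{st}^4\to0$.

In both cases $\max a_{st}\to^p0$. Some pair among $Z_1,Z_2,Z_3$ is linked, so $R_3/V\to^p0$. Since $V^2\le K_{12}^2+4W^2$ and $K_{12}/V\to^p0$, we obtain
$$R_3/W\to^p0.\tag{4}$$

*Step 4: return to the population.* Suppose that $L$ is not slowly varying. Then there are $\delta>0$ and $r_i\to\infty$ with $r_i^2H(r_i)^2\ge\delta L(r_i)$. Take $N=\lceil1/H(r_i)\rceil$, so that $J(r_i)$ converges in law to Poisson$(1)$. For large $M$, the event $\{R_3>r_i\}\cap\Omega_M$ has probability bounded away from zero. On this event,
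$$W^2\le M^2N^2L(R_3)\le M^2N^2H(r_i)^2\big(r_i^2/\delta+R_3^2\big)\le CR_3^2 .$$
This contradicts (4).

**Necessity when $L$ is bounded.** By (3), $rH(r)\to0$, so $R_1=o_p(N)$. Also $\mathbb EV^2\le4N^2L(\infty)$, so $\|\Pi\mathbf K\|=O_p(N)$.

Let $P=I-\mathbf 1\mathbf 1^\top/N$ and $G=P\{\mathbf K+\operatorname{diag}(2R_s)\}P$. The matrix $G$ is positive semidefinite, because $K(Z_s,Z_s)=2R_s$. With $u$ as in Lemma 6,
$$\Pi\mathbf K=P(\Pi\mathbf K)P=G-P\operatorname{diag}(2R_s-2u_s)P,\qquad \max_s|u_s|\le CR_1 .$$
Thus $\|\Pi\mathbf K-G\|_{\rm op}$ and $\max|(\Pi\mathbf K)_{st}|$ are both $o_p(N)$.

Choose $r_0$ with $0<\mathbb P(|Z|>r_0)<1$, and let $w=P(\mathbb I\{|Z_s|>r_0\})_s$. The kernel $e^{2ux^\top y}-1$ is positive semidefinite for $u>0$, so
$$w^\top Gw=\int\sum_{s,t}w_sw_te^{-u|Z_s-Z_t|^2}\Lambda(du)\ge\int\Big(\sum_sw_se^{-u|Z_s|^2}\Big)^2\Lambda(du).$$
The right side depends only on the norms, which we may take from a single iid sequence. Almost surely, for every $u>0$, the inner sum divided by $N$ converges to $\operatorname{Cov}(\mathbb I\{|Z|>r_0\},e^{-u|Z|^2})<0$. Fatou's lemma and $|w|^2\le N$ give $\lambda_{\max}(G)\ge cN$ with probability tending to one.

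Consequently $1/\lambda_{\max}(A)=O_p(1)$, while $\lambda_{\min}(A)$ and $\max|A_{st}|$ are $o_p(1)$. Since $\operatorname{tr}A^3\ge\lambda_{\max}(A)^3-2|\lambda_{\min}(A)|$, equation (1) gives $\liminf\mathbb EQ(A)^3>0$. By uniform integrability and Lemma 7, $T$ does not converge to $\mathcal N(0,1)$. ∎

### A.3 Proof of Theorem 3

Let $b_N=q(1/N)$. The point process of the $Z_s/b_N$ converges to the Poisson process $\{\xi_s\}$ [Resnick (1987), Proposition 3.21]. Hence $(Z_1,\dots,Z_j)/b_N\to^d(\xi_1,\dots,\xi_j)$ for each fixed $j$.

By Karamata's theorem, $L(r)\sim r^2H(r)^2/(2-2\beta)$, which is unbounded. On $\Omega_M$ we have $H(R_j)\le Mj/N$. So Lemma 9(i) gives, once $R_j$ is large,
$$b_N^{-2}\sum_{t>j}\sum_{s<t}K_{st}^2\le4M^2N^2L(R_j)/b_N^2\le CM^4j^2(R_j/b_N)^2\to^dCM^4j^2\Gamma_j^{-2/\beta}.$$
The last expression tends to zero almost surely as $j\to\infty$. Likewise, by Proposition 1,
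$$0<\sum_{s<t}K(\xi_s,\xi_t)^2\le4\sum_tt\,\Gamma_t^{-2/\beta}<\infty\quad\text{almost surely.}$$
These sums of squares also control the corresponding parts of the numerators in conditional $L^2$. Since $K$ is continuous and homogeneous, letting $N\to\infty$ and then $j\to\infty$ shows that $(Q(\mathbf K),V)/b_N$ converges jointly to the stated numerator and denominator. Lemma 11 completes the proof. ∎

### A.4 Proof of Theorem 4

Write $\ell=\log N$, $b=N\exp(-\ell^{1/4})$ and $K_b(x,y)=K(x,y)\mathbb I\{|x|,|y|\le b\}$. Let $\mathbf K_b$ be the corresponding array.

Assumption 3 gives $H(r)\le C/r$ and $q(u)\le C/u$. Thus $K(Z,Z')\le C/\max(U,U')$. By Hardy's inequality, the integral operator $\mathcal K$ with kernel $K$ satisfies
$$\|\mathcal K\|_{L^2(F)\to L^2(F)}\le C.\tag{5}$$

*Step 1: population traces.* Let $g_2=K_b(Z,Z')^2$ and $g_3=K_b(Z,Z')K_b(Z',Z'')K_b(Z'',Z)$, with independent arguments. We claim that
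$$\mathbb Eg_j\sim c_0^j\tau_j\ell,\qquad j=2,3.\tag{6}$$
Put $\nu_r=r\,\mathbb P(Z/r\in\cdot)$. By homogeneity, for $r\le b$, the tuples whose largest norm lies in $(r/e,r]$ contribute the $\nu_r^{\otimes j}$-integral of the same product of kernels over $\{e^{-1}<\max|x_i|\le1\}$.

Away from the origin, $\nu_r$ converges to $c_0e^{-u}du\,\sigma(d\theta)$ in the coordinates $x=e^u\theta$. Near the origin, $\nu_r(|x|>s)\le C/s$ implies
$$\int_{|x|\le s}|x|^\gamma d\nu_r\le Cs^{\gamma-1},\qquad \gamma\in\{3/2,2\}.$$
The integrand is at most $4(\min)^2$ for $j=2$ and $8(\mathrm{mid})(\min)^2$ for $j=3$, where min and mid are the smallest and middle norms. So the region $\min\le\delta$ contributes at most $C\sqrt\delta$, uniformly in $r$.

The contribution of the shell therefore tends to $c_0^j\tau_j$ as $r\to\infty$. Summing over $r=be^{-i}$ and using $\log b\sim\ell$ proves (6).

*Step 2: sample traces.* We have $K_b\le2b$ and $\sup_x\mathbb EK_b(x,Z)^2\le Cb$. Together with (5), these show that the conditional expectation of $g_j$ given any $i\ge1$ of its arguments is at most $Cb^i$. By Hoeffding's variance formula, the U-statistic with kernel $g_j$ has variance at most $C\sum_{i=1}^j(b/N)^i\,\mathbb Eg_j\le C\ell b/N$.

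Let $\Omega$ be the event on which the following hold:

- both U-statistics are within 1 of their means;
- $J(r)\le C_1N/r$ for all $r\le b$, where $C_1$ is a large constant;
- $R_2\le N\ell$.

Chebyshev's inequality at the points $r=b2^{-i}$ shows that the second condition fails with probability at most $Cb/N$. The third fails with probability at most $\{NH(N\ell)\}^2$. Thus $\mathbb P(\Omega^c)=O(\ell^{-2})$.

Put $a=\mathbf K_b/\|\mathbf K_b\|$. By (6) and Lemma 9(ii), uniformly on $\Omega$,
$$\|\mathbf K_b\|^2\sim N^2v_N/2,\qquad\operatorname{tr}a^3\sim\sqrt{8/d_N},\qquad\|a\|_{\rm op}\le C\ell^{-1/2}.\tag{7}$$

*Step 3: truncation and centering.* By Proposition 1,
$$\mathbb E\big[\|\mathbf K-\mathbf K_b\|^2;\Omega\big]\le CN^2\int_0^{N\ell}rH(r)H(\max(r,b))\,dr\le CN^2\ell^{1/4}.$$
Since $\mathbb EK(x,Z)\le C\log(2+|x|)$, we also have
$$\mathbb E|\mathbf K_b\mathbf 1|^2\le CN^3\mathbb E\log^2(2+|Z|)+N^2\mathbb Eg_2\le CN^3 .$$
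By Lemma 6(i), the quantity
$$\delta=\big(\|\mathbf K-\mathbf K_b\|+\|\mathbf K_b-\Pi\mathbf K_b\|\big)/\|\mathbf K_b\|$$
therefore satisfies $\mathbb E[\delta^2;\Omega]\le C\ell^{-3/4}$. As $\|\Pi\mathbf K-\mathbf K_b\|\le\delta\|\mathbf K_b\|$, this and (7) prove that $\mathcal V^*/v_N\to^p1$.

*Step 4: the expansion.* Work on $\Omega\cap\{\delta\le1/2\}$, whose complement has probability $O(\ell^{-3/4})$. There $\|A-a\|\le2\delta$, and $V$ and $\|\Pi\mathbf K\|$ are both of order $N\sqrt\ell$.

Apply Lemma 8 to $A$, with $\mathcal I=\{s:R_s\le b\}$ and Bernoulli parameter $n/N$. Let $A_0$ be the block of $A$ on $\mathcal I$. Since $a$ is supported on that block,
$$\eta\le4\delta^2,\qquad\lambda\le C(\ell^{-1/2}+\delta),\qquad|\operatorname{tr}A_0^3-\operatorname{tr}a^3|\le C(\ell^{-1/2}+\delta)\delta .$$
For $s\in\mathcal I$ we have $\sum_tK_{st}^2\le8\int_0^brJ(r)dr\le CNb$. So Lemma 6(ii) gives $\iota\le Cb/N$.

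Averaged over the sample, all these error terms are $O(\ell^{-3/4})$. With (7), this proves the expansion for $Q(A)$. Finally, Lemma 7 gives $\mathbb P(|T-Q(A)|>N^{-1/6})\le CN^{-1/6}$, so the expansion also holds for $T$. ∎

### A.5 Proof of Theorem 5

Write $\mathcal E=\mathcal E(F_X,F_Y)=\int h_N\mathcal Kh_N\,dF$ and $\theta=\|h_N\|_\infty$. The last assertion of the theorem follows from (5).

Couple each $Y_j$ maximally with a variable $Y_j^0\sim F$. Restricted to $\{Y_j\ne Y_j^0\}$, the laws of both variables are at most $\theta F$. With probability $1-O(1/\ell)$ all norms are at most $N\ell$, so we may replace $K$ by the positive semidefinite kernel $K^*=K_{N\ell}$. It satisfies $\mathbb EK^*(Z,Z')^2\le C\ell$.

Let $\mathcal K^*$ be its operator and $\mathcal E^*=\int h_N\mathcal K^*h_N\,dF$. By (5),
$$|\sqrt{\mathcal E^*}-\sqrt{\mathcal E}|\le C\theta\sqrt{H(N\ell)}=o(N^{-1/2}).$$
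Replacing the $Y_j$ by the $Y_j^0$ changes each kernel value by a variable with second moment at most $C\theta\ell$. It therefore changes $\|\Pi\mathbf K\|$ by $o_p(N\sqrt\ell)$, and $\mathcal V^*/v_N\to^p1$ continues to hold.

Let $D$ be the difference between the sample MMDs computed from $(X,Y)$ and from $(X,Y^0)$. Its mean is $\mathcal E^*$. In its Hoeffding decomposition, the degenerate part has variance at most $C\theta\ell/N^2$. The linear part comes only from the first statistic. By (5) and positive semidefiniteness, its variance is at most
$$CN^{-1}\|\mathcal K^*h_N\|_{L^2(F)}^2\le C\mathcal E^*/N .$$
Hence $D=\mathcal E+o_p(\mathcal E+\sqrt\ell/N)$. Since $\sqrt{c_{n,m}}\sim\sqrt2N/(nm)$, the result follows from Theorem 4 applied to $(X,Y^0)$. ∎

## Appendix B. Some Auxiliary Results

### B.1 Lemmas Regarding the Permutation Distribution

Part (iii) of the first lemma is a form of the classical permutation variance formula [Mantel (1967)].

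**Lemma 6.** *For an array $B$ and $s\ne t$, we have $(\Pi B)_{st}=B_{st}-u_s-u_t$, where*
$$u_s=\frac{(B\mathbf 1)_s}{N-2}-\frac{\mathbf 1^\top B\mathbf 1}{2(N-1)(N-2)}.$$
*Moreover:*

*(i) $\|B-\Pi B\|^2\le|B\mathbf 1|^2/(N-2)$.*

*(ii) $\sum_t(\Pi B)_{st}^2\le C\sum_tB_{st}^2+C\|B\|^2/N$.*

*(iii) If $B^\pi$ is $B$ with its indices permuted uniformly at random, and $A'=\Pi A'$ is a fixed array, then*
$$\mathbb E\langle A',B^\pi\rangle^2=\frac{2\|A'\|^2\|\Pi B\|^2}{N(N-3)}.$$

*Proof.* The range of $I-\Pi$ is the image of the map $u\mapsto(u_s+u_t)_{s<t}$. This map has adjoint $B\mapsto B\mathbf 1$ and Gram matrix $(N-2)I+\mathbf 1\mathbf 1^\top$, which gives the formula and (i). Part (ii) follows from the formula by the Cauchy–Schwarz inequality.

The range of $\Pi$ is the irreducible representation of the symmetric group indexed by $(N-2,2)$, of dimension $N(N-3)/2$. The second moment operator of $(\Pi B)^\pi$ is symmetric and commutes with all permutations, so it is a multiple of $\Pi$. Its trace is $\|\Pi B\|^2$, which gives (iii). ∎

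The next lemma uses the coupling of Hájek (1960).

**Lemma 7.** *Let the $\varepsilon_s$ have Bernoulli parameter $\varrho\in\{\rho,n/N\}$. Under the null, they can be coupled with the group labels so that, conditionally on the ordered sample,*
$$\mathbb E\{T-Q(A)\}^2\le C\big(N^{-1/2}+|n/N-\varrho|\big).$$

*Proof.* Let $S$ be the sum of $\Pi\mathbf K$ over pairs of $X$'s. As the row sums vanish, its sum over pairs of $Y$'s is $S$, and its sum over mixed pairs is $-2S$. Thus $\mathcal E_{n,m}=c_{n,m}S$.

Put $e_s=\sqrt{m/n}$ for an $X$ and $e_s=-\sqrt{n/m}$ for a $Y$. Then $\sum_{s<t}(\Pi\mathbf K)_{st}e_se_t=SN^2/(nm)$, and so
$$T=\{1+O(1/N)\}\sum_{s<t}A_{st}e_se_t .$$
Draw $n'\sim\mathrm{Bin}(N,\varrho)$. Generate $e$ and $\varepsilon$ by applying one uniform permutation to two vectors whose first $n$ and first $n'$ entries, respectively, are the positive ones. The array $(e_se_t-\varepsilon_s\varepsilon_t)$ has squared norm at most $CN|n'-n|+CN^2|n/N-\varrho|^2$. Now apply Lemma 6(iii) given $n'$, and average. ∎

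The last assertion of the following lemma is classical [de Jong (1987)].

**Lemma 8.** *Let the Bernoulli parameter be bounded away from 0 and 1. Let $B$ be a deterministic array with $\|B\|=1$, and let $B_0$ be its principal block on an index set $\mathcal I$. Put*
$$\eta=1-\|B_0\|^2,\qquad \lambda=\|B_0\|_{\rm op},\qquad \iota=\max_{s\in\mathcal I}\sum_tB_{st}^2 .$$
*Then*
$$\sup_x\Big|\mathbb P(Q(B)\le x)-\Phi(x)-\frac{\operatorname{tr}B_0^3}6(1-x^2)\varphi(x)\Big|\le C(\eta+\lambda^2+\iota^{1/8}).$$
*In particular, $Q(B)\to^d\mathcal N(0,1)$ if $\|B\|_{\rm op}\to0$.*

*Proof.* We may assume that $\eta\le1/2$ and $\lambda^2\le1/24$. Replace the $\varepsilon_s$, $s\in\mathcal I$, one at a time by independent standard normal variables $\zeta_s$. By Taylor's formula, the characteristic function at $y$ changes by at most
$$C|y|^3\sum_{s\in\mathcal I}\Big(\sum_tB_{st}^2\Big)^{3/2}\le C|y|^3\sqrt\iota .$$
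The new form is $\frac12\zeta^\top B_0\zeta+w^\top\zeta+Q'$, where $w$ and $Q'$ depend only on the remaining $\varepsilon_s$. They satisfy $\mathbb EQ'=0$ and $\mathbb E|w|^2+\mathbb EQ'^2=\eta$. Its characteristic function is
$$\psi(y)\,\mathbb E\exp\big\{iyQ'-\tfrac12y^2w^\top(I-iyB_0)^{-1}w\big\},\qquad\psi(y)=\prod_j(1-iy\lambda_j)^{-1/2},$$
where the $\lambda_j$ are the eigenvalues of $B_0$. The quadratic form in $w$ has nonnegative real part and modulus at most $|w|^2$. So the expectation is within $\eta y^2/2$ of 1.

Since $\sum\lambda_j^2=2(1-\eta)\ge1$, concavity of the logarithm gives $|\psi(y)|\le(1+y^2/24)^{-6}$. Since $\operatorname{tr}B_0=0$, we can write $\psi(y)=e^{-y^2/2+z}$, where for all real $y$
$$|z|\le\eta y^2+C\lambda|y|^3,\qquad|z-(iy)^3\operatorname{tr}B_0^3/6|\le\eta y^2+C\lambda^2y^4 .$$
Using $|e^z-1-z|\le|z|^2\max(1,|e^z|)$, we obtain
$$\Big|\mathbb Ee^{iyQ(B)}-e^{-y^2/2}\Big\{1+\frac{(iy)^3}6\operatorname{tr}B_0^3\Big\}\Big|\le C(\eta+\lambda^2)\frac{y^2+y^6}{(1+y^2)^6}+C|y|^3\sqrt\iota .$$
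Esseen's smoothing inequality with cutoff $\iota^{-1/8}$ gives the bound. For the last assertion, let $\mathcal I$ contain all indices, so that $\eta=0$, $\iota\le\lambda^2$ and $|\operatorname{tr}B^3|\le2\lambda$. ∎

### B.2 Lemmas Regarding the Kernel Matrix

**Lemma 9.** *The following hold for every sample, with absolute constants.*

*(i) $V^2\ge cW^2$, and $\sum_{t>j}\sum_{s<t}K_{st}^2\le4\int_0^{R_{j+1}}rJ(r)^2dr$ for $j<N$. In particular, $V^2\le K_{12}^2+4W^2$.*

*(ii) Let $B$ be obtained from $\mathbf K$ by setting some entries to zero. If $tR_t\le S$ for every retained pair $s<t$, then $\|B\|_{\rm op}\le8S$.*

*(iii) $\operatorname{tr}\mathbf K^3\ge c(jR_j)^3$ for every $j\ge6$.*

*Proof.* For $r<R_3$, Proposition 1 provides at least $\frac13\binom{J(r)}2$ pairs with $K_{st}>r/4$. Integrating against $r\,dr$ gives $V^2\ge cW^2$. The upper bound in (i) follows from $K_{st}^2\le4R_t^2=8\int_0^{R_t}r\,dr$ for $s<t$.

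In (ii), $0\le B_{st}\le2S/\max(s,t)$. The matrix $(1/\max(s,t))$ has operator norm at most 4 by Hardy's inequality.

For (iii), all entries of $\mathbf K$ are nonnegative. The first $j$ points contain at least $\binom j3/20$ triples whose three entries are each at least $R_j/4$. ∎

**Lemma 10.** *Let $\Omega_M$ be the event that*
$$J(r)/M\le NH(r)\le M\{J(r)+1\}\quad\text{for all }r\ge0 .$$
*Then $\inf_N\mathbb P(\Omega_M)\to1$ as $M\to\infty$. On $\Omega_M$,*
$$N^2L(R_3)/(4M^2)\le W^2\le M^2N^2L(R_3).$$

*Proof.* With $U_0=0$ and $U_{N+1}=1$, we have $U_{J(r)}\le H(r)\le U_{J(r)+1}$. Represent $U_j=\Gamma_j/\Gamma_{N+1}$. By the strong law of large numbers, the ratios $\Gamma_j/j$ are almost surely bounded away from $0$ and $\infty$. This proves the first claim. The second follows because $J(r)+1\le2J(r)$ for $r<R_3$. ∎

**Lemma 11.** *Under Assumptions 1 and 2 and the null, if $L$ is unbounded, then $V/N\to^p\infty$ and $T=Q(\mathbf K/V)+o_p(1)$.*

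*Proof.* Since $R_3\to^p\infty$, Lemmas 9(i) and 10 give $V/N\to^p\infty$.

Fix $\delta\in(0,1)$ and $j=\lfloor\delta N\rfloor$. Let $\mathbf K'$ retain only the leading $j\times j$ block of $\mathbf K$. Since $R_{j+1}=O_p(1)$, we have $\|\mathbf K-\mathbf K'\|=O_p(N)=o_p(V)$. Also $|\mathbf K'\mathbf 1|^2\le2jV^2$ by the Cauchy–Schwarz inequality. Lemma 6(i) therefore gives
$$\|\mathbf K-\Pi\mathbf K\|\le\{C\sqrt\delta+o_p(1)\}V .$$
As $\delta$ is arbitrary, $\|A-\mathbf K/V\|\to^p0$. Hence $Q(A)-Q(\mathbf K/V)\to^p0$, and Lemma 7 completes the proof. ∎
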